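\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\ttheta}{\widetilde\theta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\ave}[1]{\langle #1\rangle}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Tracking Regret without Contraction\\ in Online Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives tracking regret bounds for online convex optimization with a dynamical model that need not be a contraction. The bound of Hall and Willett and its later sharpening to $O(\sqrt{T(1+V)})$ both require a nonexpansive model; here $V$ is the comparator's deviation from the model. We allow any Lipschitz model and bound the regret through the factor $\kappa_j$ by which $j$ steps can stretch a distance. For linear models on Euclidean spaces, dimension-free sublinear regret can be guaranteed if and only if $\sum_j\kappa_j^{-2}=\infty$. Bounded growth retains the rate $\sqrt{T(1+V)}$. For growth of order $j^\alpha$ we determine the minimax rate up to constants, including an unavoidable logarithmic factor. For nonlinear models in dimension $d$ we give bounds that match up to a logarithmic factor, and we show that any expansion at all rules out a dimension-free guarantee.
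\end{abstract}

\section{Introduction}

Many dynamical models used for prediction stretch some distances. A constant-velocity model turns an error in velocity into a growing error in position, and a stable but non-normal matrix can amplify a perturbation for a long time before damping it. Stochastic filters handle such models routinely, but they rely on a generative model of the data.

Online convex programming needs no generative model. Hall and Willett \cite{HW13} brought dynamics into this setting with Dynamic Mirror Descent (DMD). Their main theorem bounds the regret by $O(\sqrt T(1+V))$, where $V$ is the total deviation of the comparator from the model. Zhang, Lu and Zhou \cite{ZLZ18} improved this to the optimal $O(\sqrt{T(1+V)})$. Both results assume that no step of the model increases distances.

This paper removes that assumption and determines what its removal costs. The proposed forecaster writes the comparator as a sum of short trajectories of the model and learns each trajectory separately, so that its own errors are never fed back through the dynamics. For linear models its regret is dimension-free, and it is sublinear for every growth profile for which any forecaster can guarantee this. The threshold is growth of order $\sqrt j$ over $j$ steps. For nonlinear models in a fixed dimension, subexponential growth suffices.

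\section{Problem formulation}

Let $X$ be a real normed space of dimension $d$, and let $\Theta$ be a compact convex subset of its unit ball. In round $t=1,\dots,T$ the Forecaster picks $\htheta_t\in\Theta$ and the Environment reveals a convex loss $\ell_t$, which may include a regularizer. Subgradients satisfy $\|\nabla\ell_t\|_*\le1$. For radius $D$ and gradient bound $G$, replace $V$ by $V/D$ below and multiply the bounds by $GD$.

The Forecaster knows $T$ and a dynamical model $\Phi_t:\Omega\to\Omega$, $1\le t<T$, where $\Theta\subseteq\Omega\subseteq X$. The setting of \cite{HW13} is $\Omega=\Theta$. The model is \emph{linear} if $\Omega=X$ and every $\Phi_t$ is linear; it need not map $\Theta$ into itself.

\begin{definition}[Regret and deviation]
For $\btheta=(\theta_1,\dots,\theta_T)\in\Theta^T$, let $w_t=\theta_t-\Phi_{t-1}(\theta_{t-1})$ and
\[
R_T(\btheta)=\sum_{t=1}^T\big(\ell_t(\htheta_t)-\ell_t(\theta_t)\big),\qquad
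V_\Phi(\btheta)=\sum_{t=2}^T\|w_t\|.
\]
\end{definition}

Write $\Phi_{s,t}=\Phi_{t-1}\circ\dots\circ\Phi_s$ for $s<t$, and let $\Phi_{t,t}$ be the identity.

\begin{definition}[Growth]
A \emph{profile} is a sequence $1=\kappa_0\le\kappa_1\le\cdots$. The model has \emph{growth} $\kappa$ if every $\Phi_{s,t}$ is $\kappa_{t-s}$-Lipschitz. We set
\[
S_N=\sum_{j=0}^{N-1}\kappa_j^{-2}.
\]
\end{definition}

Every Lipschitz model has a profile, and we assume that one is known. Since $\kappa$ is monotone, $S_N/N$ is nonincreasing and $N/\kappa_N^2\le S_N\le N$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

\section{Tracking regret, contraction, and growth}

Regret against moving comparators in online convex programming goes back to Zinkevich \cite{Zin03}, whose bound is the case $\Phi_t=\mathrm{id}$. DMD \cite{HW13,HW15} applies $\Phi_t$ after each mirror descent step and assumes that $\Phi_t$ does not increase the Bregman divergence; see \cite{GS16} for a related framework. The method of \cite{ZLZ18} averages Euclidean copies of DMD with different step sizes and assumes $\kappa\equiv1$.

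These algorithms can fail under very mild expansion. Take $\Theta=[-1,1]\times[-2,2]$ (up to scaling), $\Phi(a,b)=-(a,2a)$ and $\ell_t(a,b)=(-1)^{t-1}(a-b)$. The eigenvalues of $\Phi$ are $0$ and $-1$, and $\|\Phi^j\|=\sqrt5$ for all $j\ge1$. By induction, Euclidean DMD started at the origin predicts $(-1)^{t-1}(a_t,2a_t)$ with $a_t\le0$, whatever its step sizes. Its loss is therefore nonnegative. The comparator $(-1)^{t-1}(1,2)$ has $V_\Phi=0$ and loss $-1$ in every round. Thus DMD, and any average of its copies, has regret at least $T$. A change of inner product repairs this example but is not a general remedy: even a power-bounded Hilbert space operator need not be similar to a contraction \cite{Fog64}.

Other recent work treats curved losses and reductions to interval or switching regret \cite{WZZ26,WYY26}, higher-order variation \cite{BW23}, and reductions to static regret in a space of sequences \cite{ZCP23,JO24}. The dictionary method of \cite{ZCP23} is the closest to ours in technique. Ghai et al.\ \cite{Ghai20} predict the states of marginally stable systems under squared loss, which is a different benchmark. McGoff and Nobel \cite{MN20} show that a family of exact trajectories has zero asymptotic Gaussian width precisely when it has zero entropy, a qualitative counterpart of our nonlinear bounds. The series $\sum_j\|A^j\|^{-2}$ appears in operator theory as a criterion for orbits tending to infinity \cite{MV09}. We know of no earlier connection between this series and regret.

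\section{Online convex optimization over one trajectory}

Our building block is a static problem. Fix $\beta\ge1$ such that the unit ball of $X$ carries a $1$-strongly convex function with values in $[0,\beta^2/2]$. One may take $\beta=1$ for a Euclidean norm and $\beta=(p-1)^{-1/2}$ for $\ell_p$ with $1<p\le2$.

\begin{definition}[Component]
A \emph{component} $i$ consists of a set $U_i$, known maps $F_{i,t}:U_i\to X$, bounds $c_{i,t}\ge\sup_u\|F_{i,t}(u)\|$, a number $B_i>0$ with $\sum_tc_{i,t}^2\le B_i^2$, and numbers $0<\epsilon_i\le\rho_i$. Either $U_i$ is the unit ball and the $F_{i,t}$ are linear, in which case $\beta_i=\beta$, or $U_i$ is finite, in which case $\beta_i=\sqrt{2\log|U_i|}$.
\end{definition}

Suppose vectors $h_t$ with $\|h_t\|_*\le1$ arrive online. On the losses $u\mapsto\ave{h_t,F_{i,t}(u)}$, run follow-the-regularized-leader in the linear case and exponential weights in the finite case. With step size $\eta$, both have regret at most $\beta_i^2/(2\eta)+\eta B_i^2/2$ \cite{CL06,Ora19}. Tuning $\eta$ gives predictions $p_{i,t}\in\operatorname{conv}F_{i,t}(U_i)$ with
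\begin{equation}\label{eq:static}
\|p_{i,t}\|\le c_{i,t},\qquad \sum_t\ave{h_t,p_{i,t}-F_{i,t}(u)}\le\beta_iB_i\quad\text{for all }u\in U_i.
\end{equation}

\section{Noncontractive models in online convex programming}

Given finitely many components, put $L_i=\log(e\rho_i/\epsilon_i)$, $\eta_i=\sqrt{L_i}/B_i$ and $W_{i,0}=\epsilon_i$. For linear losses $g_t$ with $\|g_t\|_*\le1$, their \emph{superposition} is the following forecaster:
\begin{subequations}\label{eq:alg}
\begin{align}
\mu_{i,t}&=W_{i,t-1}\frac{\tanh(\eta_ic_{i,t})}{\eta_ic_{i,t}},\qquad
\ttheta_t=\sum_i\mu_{i,t}p_{i,t},\qquad
\htheta_t\in\arg\min_{\theta\in\Theta}\|\theta-\ttheta_t\|,\\
h_t&=\frac{g_t+\nu_t}2,\qquad
W_{i,t}=W_{i,t-1}\frac{\exp(-\eta_i\ave{h_t,p_{i,t}})}{\cosh(\eta_ic_{i,t})}.
\end{align}
\end{subequations}
Here $\tanh(0)/0=1$, and $\nu_t$ is a subgradient of $\operatorname{dist}(\cdot,\Theta)$ at $\ttheta_t$, so $\|h_t\|_*\le1$. The ingredients of \eqref{eq:alg} are known. The separation of magnitude from direction and the treatment of the constraint come from \cite{CO18}, the addition of learners from \cite{Cut19,ZCP23}, and betting potentials of this kind from \cite{MA13}. What is new is the choice of components, which gives our main result.

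\begin{theorem}\label{thm:main}
For every model of growth $\kappa$ there is a deterministic forecaster, using one subgradient per round, for which the following bounds hold simultaneously for all $\btheta\in\Theta^T$ and all $N\in\{1,\dots,T\}$, with $V=V_\Phi(\btheta)$. If the model is linear, then
\begin{align}
R_T(\btheta)&\lesssim\beta\,\frac{T+N\sqrt{\log(eN)}\,V}{\sqrt{S_N}},\label{eq:A}\\
R_T(\btheta)&\lesssim\beta\,\kappa_N\,\frac{T+N\kappa_NV}{\sqrt N}.\label{eq:B}
\end{align}
For any model, linear or not,
\begin{equation}\label{eq:C}
R_T(\btheta)\lesssim\sqrt{d\log(e\kappa_N)}\;\frac{T+N\kappa_NV}{\sqrt N}.
\end{equation}
\end{theorem}

If $\kappa_j\le K$ for all $j$, then \eqref{eq:B} and the trivial bound $2T$ give $R_T\lesssim\beta K\sqrt{T(1+KV)}$. The rate of \cite{ZLZ18} therefore extends to all linear models with bounded products, including the example above, with no extra logarithm. By \eqref{eq:C} it also extends to nonlinear models of bounded growth in fixed dimension. Bound \eqref{eq:A} handles unbounded growth.

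The theorem rests on the following lemma, proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:sum}
Suppose $\btheta\in\Theta^T$ satisfies $\theta_t=\sum_iv_iF_{i,t}(u_i)$ for all $t$, with $u_i\in U_i$ and $0\le v_i\le\rho_i$. Then the predictions \eqref{eq:alg} satisfy
\[
\sum_t\ave{g_t,\htheta_t-\theta_t}\le2\sum_iB_i\Big[\epsilon_i+v_i\big(\beta_i+2\sqrt{L_i}\big)\Big].
\]
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
First fix a power of two $N\le T$ and consider linear losses $g_t$. We build one superposition for each bound and aggregate them at the end.

\medskip\noindent\emph{Bound \eqref{eq:A}.}
If $\kappa_1^2>N$, then $S_N<2$ and the trivial bound $2T$ suffices. Assume $\kappa_1^2\le N$. Set $a_j=\kappa_j^{-2}/S_N$ for $0\le j<N$ and $a_j=0$ for $j\ge N$, and let $b_j=\sum_{l>j}a_l$. Put $w_1=\theta_1$. For every $j\ge0$,
\[
\theta_t=\Phi_{t-j,t}\theta_{t-j}+\sum_{s=t-j+1}^t\Phi_{s,t}w_s,
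\]
where terms with a time index below $1$ are omitted. Averaging over $j$ with the weights $a_j$, which sum to one, gives
\begin{equation}\label{eq:taper}
\theta_t=\sum_{s=1}^ta_{t-s}\Phi_{s,t}\theta_s+\sum_{s=1}^tb_{t-s}\Phi_{s,t}w_s.
\end{equation}
We have $b_j\le1$, and $b_j\le N\kappa_j^{-2}/S_N$ by monotonicity. Multiplying these gives $b_j^2\kappa_j^2\le N/S_N$. Since $b_j=0$ for $j\ge N$,
\[
\sum_ja_j^2\kappa_j^2=\frac1{S_N},\qquad\sum_jb_j^2\kappa_j^2\le\frac{N^2}{S_N}.
\]

For each $s$ take two linear components, both zero for $t<s$. The first has $F_t=a_{t-s}\Phi_{s,t}$, $B=1/\sqrt{S_N}$ and $\epsilon=\rho=1$. The second has $F_t=b_{t-s}\Phi_{s,t}$ and $B=N/\sqrt{S_N}$, with $\epsilon=\rho=1$ if $s=1$ and $\epsilon=1/N$, $\rho=1+\kappa_1$ otherwise. By \eqref{eq:taper}, Lemma~\ref{lem:sum} applies with coefficients $\|\theta_s\|$ and $\|w_s\|$. Every $L_i$ is $O(\log(eN))$, so the regret is at most a constant times
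\[
\frac{\beta T}{\sqrt{S_N}}+\frac N{\sqrt{S_N}}\Big[\beta+\frac TN+V\big(\beta+\sqrt{\log(eN)}\big)\Big].
\]
This proves \eqref{eq:A}.

\medskip\noindent\emph{Dyadic intervals.}
For the other two bounds write $K=\kappa_N$. Extend the horizon to a multiple of $N$, at most $2T$, using identity maps, zero losses and a constant comparator. Consider the dyadic intervals $I$ of lengths $n=1,2,4,\dots,N$. Let $s_I$ be the first element of $I$, let $I^+$ be its parent when $|I|<N$, and let $V(I)=\sum_{t\in I\setminus\{s_I\}}\|w_t\|$. Telescoping the points $\Phi_{\tau,t}(\theta_\tau)$ over $\tau$ gives
\begin{equation}\label{eq:tel}
\|\Phi_{s',t}(\theta_{s'})-\Phi_{s,t}(\theta_s)\|\le KV(I)\qquad\text{for }s\le s'\le t\text{ in }I.
\end{equation}
Also $\sum_{|I|=n}V(I^+)\le2V$ for $n<N$. We use one component for each $I$, vanishing outside $I$, with $\epsilon_I=|I|/N$ and $\rho_I=2$. In both constructions the coefficients will satisfy
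\begin{equation}\label{eq:level}
\sum_{|I|=n}(\epsilon_I+v_I)\lesssim T/N+KV\qquad\text{for every }n.
\end{equation}

\medskip\noindent\emph{Bound \eqref{eq:B}.}
Let $F_{I,t}=\Phi_{s_I,t}$ for $t\in I$, and $B_I=K\sqrt{|I|}$. We use a Calder\'on--Zygmund stopping rule. Call $I$ \emph{calm} if $KV(I)\le1$. Singletons are calm, and so are dyadic subintervals of calm intervals. Hence the maximal calm intervals partition the horizon. Define
\[
y_I=\begin{cases}
\theta_{s_I}&\text{if $I$ is maximal calm},\\
\theta_{s_I}-\Phi_{s_{I^+},s_I}\theta_{s_{I^+}}&\text{if $I$ is calm but not maximal},\\
0&\text{otherwise.}
\end{cases}
\]
Telescoping from the maximal calm interval containing $t$ down to $\{t\}$ gives $\theta_t=\sum_{I\ni t}\Phi_{s_I,t}y_I$.

Put $v_I=\|y_I\|$. By \eqref{eq:tel}, $v_I\le1$ for all $I$. Moreover $v_I\le KV(I^+)$ when $|I|<N$: this is \eqref{eq:tel} if $I^+$ is calm, and otherwise $KV(I^+)>1$. Thus \eqref{eq:level} holds. Lemma~\ref{lem:sum} bounds the regret by a constant times
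\[
K\Big(\frac TN+KV\Big)\sum_n\sqrt n\Big(\beta+\sqrt{\log(2eN/n)}\Big).
\]
The sum runs over powers of two up to $N$ and is $O(\beta\sqrt N)$, which proves \eqref{eq:B}.

\medskip\noindent\emph{Bound \eqref{eq:C}.}
We use chaining, as in \cite{CL99}, with the spatial resolution tied to the time scale. Let $\cN_n\subseteq\Theta$ be a net of radius $n/(NK)$ with at most $(3NK/n)^d$ points. Let $x_I\in\cN_{|I|}$ be a point nearest to $\theta_{s_I}$. The map $P(x)=x/\max\{1,\|x\|\}$ is $2$-Lipschitz and fixes $\Theta$.

For $|I|=N$ take $U_I=\cN_N$, $F_{I,t}=P\circ\Phi_{s_I,t}$, $u_I=x_I$ and $v_I=1$. For $|I|=n<N$ take $U_I=\cN_n\times\cN_{2n}$ and
\[
F_{I,t}(x,x')=\frac{P(\Phi_{s_I,t}(x))-P(\Phi_{s_{I^+},t}(x'))}{m_I(x,x')},
\]
where $m_I(x,x')$ is the largest norm of the numerator over $t\in I$, and $0/0=0$. Put $u_I=(x_I,x_{I^+})$ and $v_I=m_I(u_I)\le2$. In both cases $B_I=\sqrt{|I|}$.

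The sum $\sum_Iv_IF_{I,t}(u_I)$ telescopes to $x_{\{t\}}\in\Theta$. Replacing $\theta_t$ by $x_{\{t\}}$ changes the regret by at most $T/N$. By \eqref{eq:tel} and the choice of nets, $v_I\le2KV(I^+)+6n/N$ for $|I|=n<N$, so \eqref{eq:level} holds. Lemma~\ref{lem:sum} bounds the regret by a constant times
\[
\Big(\frac TN+KV\Big)\sum_n\sqrt{nd\log(3NK/n)}\lesssim\Big(\frac TN+KV\Big)\sqrt{Nd\log(eK)}.
\]

\medskip\noindent\emph{Aggregation.}
Average the predictions of all applicable superpositions by exponential weights, with rate $1/\sqrt T$ and prior proportional to $N$. Feed each of them the subgradient $g_t$ of $\ell_t$ at the average. By convexity it suffices to bound the regret for these linear losses. A superposition with parameter $N$ has prior weight at least $N/(6T)$, so averaging costs at most $\sqrt T(\log(6T/N)+\frac12)\lesssim T/\sqrt N$ \cite{CL06}. Each of the three bounds absorbs this term. Finally, rounding an arbitrary $N$ down to a power of two increases each bound by a factor of at most $\sqrt2$. \hfill$\Box$

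\medskip
Copies of DMD with step sizes proportional to $N^{-1/2}$ can be added to the same average. By the argument of \cite{ZLZ18}, the forecaster then also keeps the bound $O(\sqrt{T(1+V)})$ whenever the hypotheses of \cite{HW13} hold. The superpositions for \eqref{eq:A} and \eqref{eq:B} use polynomially many matrix products and convex subproblems. The one for \eqref{eq:C} takes time exponential in $d$.

\section{Lower bounds for a family of dynamical models}

In this section and the next, norms are Euclidean. For given $\Theta$ and $\Phi$, consider the smallest worst-case expected regret that a possibly randomized forecaster can guarantee against all $\btheta$ with $V_\Phi(\btheta)\le V$. Let $\cR_\kappa(T,V)$ be its supremum over all dimensions, feasible sets and linear models of growth $\kappa$. Let $\cR^d_\kappa(T,V)$ be its supremum over feasible sets in $\R^d$ and arbitrary models $\Phi_t:\Theta\to\Theta$ of growth $\kappa$.

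A profile is \emph{submultiplicative} if $\kappa_{i+j}\le\kappa_i\kappa_j$. The smallest profile of any model has this property. We write $5\kappa$ for $(1,5\kappa_1,5\kappa_2,\dots)$.

\begin{theorem}\label{thm:lower}
Let $\kappa$ be submultiplicative.
\begin{enumerate}
\item[(a)] If $0\le V\le T-1$ and $N=\lceil T/(1+V)\rceil$, then $\cR_\kappa(T,V)\gtrsim T/\sqrt{S_N}$. This holds even for a single fixed matrix that maps $\Theta$ into itself.
\item[(b)] Let $N=rkn\le T/5$, where $k,n$ are positive integers and $r\ge1$ is a power of two. Suppose that $n\ge S_N$ and that $q=\min\{j\ge1:\kappa_j^2\ge k\}$ satisfies $2^kq\le kn$. Then
\[
\cR_{5\kappa}(T,V)\gtrsim\frac T{\sqrt n}\min\Big\{1,\frac{VN\sqrt k}T\Big\}.
\]
\item[(c)] Let $d\ge2$, $1\le N\le T/2$ and $V\ge(\lfloor T/(2N)\rfloor-1)/\kappa_N$. With $\gamma=\min\{1,\sqrt{\kappa_1^2-1}\}$,
\[
\cR^d_\kappa(T,V)\gtrsim\gamma\,T\sqrt{\min\{d,N\}/N}.
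\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofs}. In (a), the model stores many small coordinates and amplifies them one at a time, like the weighted shifts studied in \cite{BBMP17}. In (b), the comparator also encodes information in the \emph{times} at which it deviates. This accounts for the factors $\sqrt{\log(eN)}$ and $\kappa_N$ that multiply $V$ in \eqref{eq:A} and \eqref{eq:B}.

\section{Minimax rates}

\subsection{Linear models}

\begin{corollary}\label{cor:rates}
Let $0\le V\le T-1$ and $\Lambda=\sqrt{\log(eT/(1+V))}$.
\begin{enumerate}
\item[(i)] For submultiplicative $\kappa$ and $N=\lceil T/(1+V)\rceil$,
\[
T/\sqrt{S_N}\lesssim\cR_\kappa(T,V)\lesssim\sqrt\Lambda\;T/\sqrt{S_N}.
\]
If $\sum_j\kappa_j^{-2}=\infty$, then $\cR_\kappa(T,V)=o(T)$ whenever $V=o(T)$. Otherwise $\cR_\kappa(T,0)$ grows linearly in $T$.
\item[(ii)] Let $\kappa_j=K(1+j)^\alpha$ for $j\ge1$, with $K\ge5$. Up to constants depending on $K$ and $\alpha$,
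\[
\cR_\kappa(T,V)\asymp\begin{cases}
\sqrt{T(1+V)}&\alpha=0,\\
T^{1/2+\alpha}(1+V\Lambda)^{1/2-\alpha}&0<\alpha<1/2,\\
T/\Lambda&\alpha=1/2,\\
T&\alpha>1/2.
\end{cases}
\]
\item[(iii)] If $\kappa_j=K\ge10$ for $j\ge1$ and $T/(1+V)\ge e^{K^2}$, then $\cR_\kappa(T,V)\asymp K\sqrt{T(1+KV)}$ with absolute constants.
\end{enumerate}
\end{corollary}

\noindent\textbf{Proof:}
(i) Let $x=T/(1+V)$ and $N_0=\lfloor T/(1+V\Lambda)\rfloor$. Since $1\le\Lambda\le x$, we have $N_0\ge1$ and $x/(2\Lambda)\le N_0\le x$. Then \eqref{eq:A} gives
\begin{equation}\label{eq:N0}
\cR_\kappa(T,V)\lesssim T/\sqrt{S_{N_0}}.
\end{equation}
Now $S_N\le(N/N_0)S_{N_0}\le4\Lambda S_{N_0}$, and $N_0\to\infty$ when $V=o(T)$. The lower bounds are Theorem~\ref{thm:lower}(a).

(ii) For $\alpha=0$ use \eqref{eq:B} with $N=\lfloor x\rfloor$. For $\alpha>0$ use \eqref{eq:N0}, noting that $S_N$ has order $N^{1-2\alpha}$, $\log(eN)$ or $1$ in the three remaining cases. Theorem~\ref{thm:lower}(a) matches these bounds unless $0<\alpha<1/2$, $V\Lambda>5$, and $\Lambda$ exceeds a large constant depending on $\alpha$.

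In that case apply Theorem~\ref{thm:lower}(b) to the profile $(1+j)^\alpha$. Take $n=\lceil S_{N_0}\rceil\asymp N_0^{1-2\alpha}$ and $k=\lfloor\frac12\log_2n\rfloor\asymp\Lambda^2$. Since $N_0$ is large and $q\le\lceil k^{1/(2\alpha)}\rceil$, we have $2^kq\le kn\le N_0$. Let $r$ be the largest power of two with $N=rkn\le N_0$. Then $N\le T/5$ and $VN\sqrt k\asymp T$, so the regret is at least of order $T/\sqrt n\asymp TN_0^{\alpha-1/2}$.

(iii) The upper bound is \eqref{eq:B} with $N=\lfloor T/(1+KV)\rfloor$. If $KV\le5$, Theorem~\ref{thm:lower}(a) matches it, because $S_N\le2N/K^2$ for $N\ge K^2$. Otherwise apply part (b) to the constant profile $K/5$, with $r=1$, $k=\lfloor K^2/50\rfloor$ and $n=\lfloor T/(kKV)\rfloor\ge2^k$. Here $q=1$, $S_N\le1+n/2\le n$, $N\le T/5$ and $VN\sqrt k\asymp T$. The resulting bound is $T/\sqrt n\asymp K^{3/2}\sqrt{TV}$. \hfill$\Box$

\subsection{Nonlinear models}

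Fix a submultiplicative profile with $\kappa_1>1$, and let $d,T\ge2$. Given $V$, let $N$ be the least integer admissible in Theorem~\ref{thm:lower}(c); note that $\lfloor T/2\rfloor$ is always admissible. If $N>1$, then $(N-1)\kappa_{N-1}V\le T$. Applying \eqref{eq:C} at $N-1$, or the trivial bound when $N\le d$, gives
\[
\gamma\,T\sqrt{\min\{d,N\}/N}\lesssim\cR^d_\kappa(T,V)\lesssim\sqrt{\log(e\kappa_N)}\;T\sqrt{\min\{d,N\}/N}.
\]
For bounded growth this is sharp in $T$, $V$ and $d$. If $\log\kappa_j=o(j)$, then \eqref{eq:C} gives regret $o(T)$ for $V=o(T)$ in every fixed dimension.

On the other hand, take $d\ge T$ and $\kappa_j=1+\varepsilon$ for all $j\ge1$. For any fixed $\varepsilon>0$ the regret is linear even at $V=0$. Hence, among growth conditions, contraction is necessary for a dimension-free bound on nonlinear models, while for linear models the exact condition is $\sum_j\kappa_j^{-2}=\infty$.

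\section{Conclusion and future directions}

The contraction hypothesis of \cite{HW13} can be replaced by a measure of growth, and the resulting linear rates are sharp for bounded and polynomial growth. For general profiles a gap of $O(\log^{1/4}T)$ remains in the linear case, and a gap of order $\sqrt{\log(e\kappa_N)}/\gamma$ in the nonlinear case. The lower bounds concern the worst model of a given growth, so a particular model may be easier. It would also be useful to treat the regularizer by a proximal step, as DMD does, and to attain \eqref{eq:C} efficiently for structured models.

\section{Proofs}\label{sec:proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:sum}:}
Since $\theta_t\in\Theta$, convexity gives $\|\htheta_t-\ttheta_t\|=\operatorname{dist}(\ttheta_t,\Theta)\le\ave{\nu_t,\ttheta_t-\theta_t}$. Hence $\ave{g_t,\htheta_t-\theta_t}\le2\ave{h_t,\ttheta_t-\theta_t}$. With $z_{i,t}=\ave{h_t,p_{i,t}}$,
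\[
\sum_t\ave{h_t,\ttheta_t-\theta_t}=\sum_i\Big[\sum_t(\mu_{i,t}-v_i)z_{i,t}+v_i\sum_t\ave{h_t,p_{i,t}-F_{i,t}(u_i)}\Big].
\]
By \eqref{eq:static}, the second term in the bracket is at most $v_i\beta_iB_i$.

For the first term, drop the index $i$. For $|z|\le c$, convexity gives $e^{-\eta z}\le\cosh(\eta c)-(z/c)\sinh(\eta c)$. Therefore $\eta\mu_tz_t\le W_{t-1}-W_t$; this also holds when $c_t=0$. From $\log\cosh x\le x^2/2$ we get $-\eta\sum_tz_t\le\log(W_T/\epsilon)+\eta^2B^2/2$. Combining the two,
\[
\sum_t(\mu_t-v)z_t\le\frac{\epsilon+v\log(W_T/\epsilon)-W_T}\eta+\frac{v\eta B^2}2
\le\frac{\epsilon+vL}\eta+\frac{v\eta B^2}2\le B\big(\epsilon+2v\sqrt L\big).
\]
The second inequality maximizes over $W_T$ and uses $v\le\rho$. The third uses $L\ge1$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
Each loss is either zero or a prescribed coordinate of $\theta$ times an independent uniform sign. Every forecaster thus has expected loss zero, and it suffices to bound the expected gain of a comparator chosen in hindsight. By Khintchine's inequality, a sum of $n$ signs has expected modulus at least $\sqrt{n/2}$.

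Time is cut into epochs, with local time $\tau$ starting at $0$. The map at the end of an epoch is zero, so growth needs checking only within an epoch. Leftover rounds have zero maps, losses and comparator. We construct instances of radius at most $2$ and then scale by $1/2$. In (a) and (b), $\Theta$ is a ball unless stated otherwise.

To describe linear maps, we give each coordinate a time-dependent \emph{weight} and call its value divided by its weight its \emph{content}. A step reads the contents, possibly applies a linear update, and writes them back with the new weights. A coordinate of weight zero is read as having content zero.

\medskip\noindent\emph{The reader.}
Fix $m,n$ with $n\ge S_{mn}$, a delay $\tau_0\ge0$ and a floor $\omega_*\in[0,1]$. For $0\le i<m$, slot $i$ consists of the $n$ rounds starting at $\tau_0+in$, and its losses use coordinate $i$. This coordinate has weight
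\[
\omega_i(\tau)=\max\{\omega_*,\,1/\kappa_{(\tau_0+in-\tau)_+}\}
\]
until the end of its slot, and weight zero afterwards. Contents are not updated. Submultiplicativity gives $\omega_i(\tau+j)\le\kappa_j\omega_i(\tau)$, so the reader has growth $\kappa$. Counting the first two unfinished slots separately,
\begin{equation}\label{eq:reader}
\sum_i\omega_i(\tau)^2\le m\omega_*^2+2+\sum_{l=1}^{m-1}\kappa_{ln}^{-2}\le m\omega_*^2+2+\frac{S_{mn}}n\le m\omega_*^2+3.
\end{equation}
During slot $i$, coordinate $i$ has weight one and equals its content.

\medskip\noindent\emph{Part (a).}
Use $E=1+\lfloor V\rfloor$ epochs of length $N'=\lfloor T/E\rfloor$. In each, run a reader with $\tau_0=\omega_*=0$, $n=\lceil S_{N'}\rceil$ and $m=\lfloor N'/n\rfloor$. The comparator starts the epoch with contents in $\{\pm1\}^m$, chosen opposite to the sums of signs in the slots, and then follows the model. By \eqref{eq:reader} its norm is at most $\sqrt3$. After scaling, its deviation is at most $E-1\le V$. Its expected gain is at least $\frac12Em\sqrt{n/2}\gtrsim T/\sqrt{S_{N'}}$, and $S_{N'}\le2S_N$ because $N'\le2N$.

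For a single matrix, take $N'$ orthogonal copies of $\R^m$. Let $A$ send copy $\tau$ to copy $\tau+1$ by the reader's map, and send the last copy to zero. Then $\|A^j\|\le\kappa_j$. Place the comparator and the loss at local time $\tau$ in copy $\tau$. The set $\Theta=\{\theta:\|A^j\theta\|\le1\text{ for all }j\ge0\}$ is invariant and contains the scaled comparator.

\medskip\noindent\emph{Part (b): the model.}
Let $m=rk$, so that $\kappa_N^2\ge N/S_N\ge m$. Epochs have length $5N$. The contents are a scalar $z_0$ and the rows $z_1,\dots,z_r\in\R^k$ of a matrix $z$.

Window $p\in\{1,\dots,r\}$ consists of the $kn$ rounds starting at $(p-1)kn$. In it, reserve disjoint runs of $q$ rounds, one for each $\sigma\in\{\pm1\}^k$. At age $i\in\{0,\dots,q-1\}$ of a run, $z_0$ has weight $\kappa_i$; outside the runs it has weight zero. The step leaving the run of $\sigma$ adds $z_0\sigma$ to $z_p$ and resets $z_0$ to zero. Row $p$ has weight zero before window $p$, and from then on has weight
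\[
\lambda_p(\tau)=\min\big\{\sqrt r,\ \max\{1,\ \kappa_{(\tau-pkn)_+}/\sqrt k\}\big\}.
\]
For $2N\le\tau<3N$ all these weights equal $\sqrt r$.

Let $H$ be the symmetric orthogonal Walsh--Hadamard matrix, with entries $\pm1/\sqrt r$. The step into time $3N$ applies $H$ to each column of the stored matrix $\sqrt r\,z$. A reader with $\tau_0=N$ and $\omega_*=1/\sqrt m$ then runs for $2N$ rounds on these $m$ coordinates. Its initial weights all equal $1/\sqrt m$, so its contents are
\begin{equation}\label{eq:xz}
x=\sqrt{mr}\,Hz.
\end{equation}
By \eqref{eq:reader}, its state has norm at most $2\|x\|_\infty$, where $\|x\|_\infty$ is the largest modulus of an entry.

\medskip\noindent\emph{Part (b): growth.}
Consider the map from time $\tau$ to time $\tau+j$. If $\tau\ge2N$, it is a contraction followed by reader steps, and has norm at most $\kappa_j$.

Next let $\tau+j<3N$. The rows are stretched by at most $\kappa_j$, since $\lambda_p(\tau+j)\le\kappa_j\lambda_p(\tau)$ whenever $\lambda_p(\tau)>0$. A unit value in the scalar coordinate, at age $i$ in window $p$, has norm $\kappa_{i+j}/\kappa_i\le\kappa_j$ before its transfer. After the transfer we have $i+j\ge q$, so $\sqrt k\le\kappa_i\kappa_j$, and its norm is
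\[
\sqrt k\,\lambda_p(\tau+j)/\kappa_i\le\max\{\sqrt k,\kappa_j\}/\kappa_i\le\kappa_j.
\]
The whole map therefore has norm at most $\sqrt2\kappa_j$.

Finally let $\tau<2N$ and $\tau+j\ge3N$, so that $\kappa_j\ge\sqrt m$. Counting the two most recently opened windows separately,
\[
\sum_{p:\lambda_p(\tau)>0}\lambda_p(\tau)^{-2}\le\frac rr+2+\sum_{l=1}^{r-1}\frac k{\kappa_{lkn}^2}\le3+\frac{S_N}n\le4.
\]
Take a state of norm one at time $\tau$, with contents $z_0,z$. By \eqref{eq:xz} and the Cauchy--Schwarz inequality, each entry in column $l$ of the resulting $x$ has modulus at most $\sqrt m\,(|z_0|+\sum_p|z_{p,l}|)\le\sqrt{5m}$. The final state has norm at most $2\sqrt{5m}\le5\kappa_j$. Thus the model has growth $5\kappa$.

\medskip\noindent\emph{Part (b): the comparator.}
Let $Q=\{u\in\R^r:\|u\|_\infty\le1,\ \|Hu\|_\infty\le1\}$, and take any $x$ whose columns lie in $Q$. The entries of $z=Hx/\sqrt{mr}$ have modulus at most $1/\sqrt{mr}$. Hence $z_p=\sum_\sigma\delta_{p,\sigma}\sigma$ for some $\delta_{p,\sigma}\ge0$ with $\sum_\sigma\delta_{p,\sigma}=1/\sqrt{mr}$.

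The comparator sets $z_0=\delta_{p,\sigma}$ at the start of each run and otherwise follows the model. It delivers $x$ to the reader with total deviation at most $r/\sqrt{mr}=1/\sqrt k$. Before time $3N$ its matrix part has norm at most $1$. So does its scalar part, because $\kappa_i\le\sqrt k$ for $i<q$. From time $3N$ on its norm is at most $2$.

Let $h_Q(y)=\max_{u\in Q}\ave{y,u}$. Choosing $x$ in hindsight gives expected gain $k\,\E h_Q(\zeta)$, where the coordinates of $\zeta$ are independent sums of $n$ signs. Conditioning on the signs of these sums and applying Jensen's inequality gives $\E h_Q(\zeta)\ge\sqrt{n/2}\,\E h_Q(\xi)$, with $\xi$ uniform on $\{\pm1\}^r$.

We claim that $\E h_Q(\xi)\gtrsim r$. By Vaaler's theorem \cite{Vaa79}, every central $r$-dimensional section of $[-1,1]^{2r}$ has volume at least $2^r$. The map $u\mapsto(u,Hu)$ sends $Q$ onto such a section and multiplies volume by $2^{r/2}$, so $\operatorname{vol}Q\ge1$. For a standard Gaussian vector $g$, Urysohn's inequality \cite{Pis89} gives
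\[
\E h_Q(g)\ge(\operatorname{vol}Q/\operatorname{vol}B_2^r)^{1/r}\,\E\|g\|_2\ge c_0r,
\]
where $B_2^r$ is the Euclidean unit ball and $c_0>0$ is absolute. Truncate the coordinates of $g$ at $\pm M$. The truncated vector is a conditional expectation of $M\xi$ under a suitable coupling, and $Q\subseteq[-1,1]^r$. Hence
\[
\E h_Q(g)\le M\,\E h_Q(\xi)+r\,\E(|g_1|-M)_+.
\]
A large absolute constant $M$ proves the claim.

Each epoch thus gains at least a constant times $kr\sqrt n=N/\sqrt n$. Over $\lfloor T/(5N)\rfloor$ epochs the gain is $\gtrsim T/\sqrt n$, and the deviation is at most $T/(N\sqrt k)$. Multiplying the comparator by $\min\{1,VN\sqrt k/T\}$ proves (b).

\medskip\noindent\emph{Part (c).}
Let $\Theta=B_2^{d-1}\times[-1,1]$ and $m=\min\{d-1,N\}$. By a volume comparison, $\frac12B_2^{d-1}$ contains points $x_\sigma$, $\sigma\in\{\pm1\}^m$, at mutual distance at least $1/4$. The functions
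\[
\phi_i(x)=\sum_\sigma\sigma_i\big(\tfrac18-\|x-x_\sigma\|\big)_+
\]
are $1$-Lipschitz, because the summands are nonzero on disjoint open balls.

Epochs have length $2N$. In the second half, choose $m$ disjoint slots of $\lfloor N/m\rfloor$ rounds, whose losses use the last coordinate. Put $\phi^\tau=\phi_i$ in slot $i$ and $\phi^\tau=0$ outside the slots. Let $\Pi$ be the projection onto $B_2^{d-1}$, and let $\chi=\sqrt{1+\gamma^2}\le\kappa_1$. The map at local time $\tau$ sends $(x,y)$ to
\[
\begin{cases}
\big(\Pi(x\,\kappa_{N-\tau}/\kappa_{N-\tau-1}),\,0\big)&\tau<N-1,\\
\big(x',\gamma\phi^N(x')\big),\ \text{where }x'=\Pi(\kappa_1x/\chi),&\tau=N-1,\\
\big(x,\gamma\phi^{\tau+1}(x)\big)&N\le\tau<2N-1.
\end{cases}
\]
These maps preserve $\Theta$. For $\tau<\tau'$, the composition from $\tau$ to $\tau'$ has Lipschitz constant at most $\kappa_{N-\tau}/\kappa_{N-\tau'}$ if $\tau'<N$, at most $\kappa_{N-\tau}$ if $\tau<N\le\tau'$, and at most $\chi$ if $\tau\ge N$. Each of these is at most $\kappa_{\tau'-\tau}$.

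The trajectory from $(\chi x_\sigma/\kappa_N,0)$ has last coordinate $\gamma\sigma_i/8$ throughout slot $i$. Choosing $\sigma$ in hindsight gains at least a constant times $\gamma\sqrt{mN}$ per epoch in expectation. Each epoch after the first costs a deviation of at most $1/\kappa_N$. Summing over the $\lfloor T/(2N)\rfloor$ epochs proves (c). \hfill$\Box$

\end{document}
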